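# When No Policy Can Replace the Closed List

Claude

*Autonomous unpublished manuscript*

## Abstract

An indexical policy with choose rules is executed by a depth-first scout that stores only its current path. Storing failed choice points speeds up a given policy, but a better policy might save the same time without storage. We show that in general it cannot.

For one STRIPS domain and every $0<\varepsilon<1/2$, we give a class whose tasks have $n$ objects and $N=n^{O(1)}$ reachable states. A four-rule policy solves it in polynomial time by storing at most $N$ choice points. Consider any structurally terminating policy for this class with features in finite-variable counting logic, which covers the feature language of Drexler et al. It needs time $2^{\Omega(n)}$ without storage, and time $2^{n^{\Omega(1)}}$ with a table of $N^{1-\varepsilon}$ failed states, however the table is managed. For features computed by arbitrary polynomial-size circuits, a class with $N\le 2^{n^\varepsilon}$ needs time $2^{n^{1-\varepsilon}}$ with such a table, unless NP $\subseteq$ P/poly. This assumption is necessary.

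The bounds hold on infinitely many unsolvable tasks for every order of the candidates, and on infinitely many solvable tasks in expectation over a random order. For counting-logic features, we also show that each additional unit of choice depth solves new classes.

**Keywords:** Generalized Planning, Indexical Policies, Duplicate Detection, Lower Bounds

## 1 Introduction

A closed list keeps a search from repeating work, and it is also the main reason why planners run out of memory. Drexler, Ståhlberg, Fritzsche, and Bonet [9] propose to do without one. They learn a policy whose *choose rules* mark the decisions that need search, and they execute it with a depth-first *scout* in polynomial space. Their experiments suggest that little is lost: storing the explored choice points adds only 17 solved tasks to 1,709.

That comparison keeps the policy fixed. This paper asks what happens when the policy may change: *if some policy is fast with a closed list, is some other policy fast without one, or with a much smaller one?* Familiar examples of repeated work do not settle this. A policy sees the whole task, so it can prune redundant paths before the scout enters them. It can also use its registers to reorganize the search so that a small table goes a long way.

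Our main result is a negative answer that holds for all policies at once. For the feature language of [9], it needs no complexity assumption. There is a class with polynomially many states per task on which every structurally terminating policy needs exponential time, even with a table of $N^{1-\varepsilon}$ entries for $N$ states. With $N$ entries, a four-rule policy takes polynomial time (Theorem 4). Here and below, time is measured on unsolvable tasks under the best candidate order, or on solvable tasks under a random one.

Stronger features do not change the answer. Unless NP $\subseteq$ P/poly, a gap between $2^{n^\varepsilon}$ and $2^{n^{1-\varepsilon}}$ remains for all features computed by polynomial-size circuits. If 3-SAT needs exponential-size circuits, any superpolynomial bound on the number of states is enough for the lower bound (Theorem 7). The construction also shows that choice depth, the quantity that the learner of [9] tries to minimize, forms a strict hierarchy in their language (Theorem 5).

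The proofs have two parts. First, a policy may discard a route only if it can tell that the route is not the only one that works. We hide this information, so the policy must keep exponentially many redundant routes. Second, a small table is useful only if the policy steers the search into stored states. To do so, it must commit to future states, and its registers hold only a few such commitments at a time.

## 2 Related Work

*Limits of general policies.* Indexical policies are due to Bonet et al. [4], and their termination test to Drexler et al. [7]. The limits proved in [9] follow from the plan length or the complexity of a class, so they do not apply to tractable classes with short plans. Counting logic has been used to exhibit planning states that features and learned heuristics cannot distinguish [8, 21, 24]. Such a pair can defeat a search-free policy, but a choose rule can try both options. We bound the cost of the resulting search.

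*Backtracking and caching.* Bounded transposition tables are a standard addition to depth-first search [20]. The power of caching has been studied for DPLL [3] and for priority models of backtracking and dynamic programming [1, 5]. Myopic DPLL algorithms have exponential lower bounds on satisfiable formulas [2]. These models restrict the permitted inferences or the part of the input that an algorithm sees, whereas circuit features read the whole task. Our unconditional bound uses the parity gadgets of Cai, Fürer, and Immerman [6]. It is close in spirit to the bound of Neuen and Schweitzer [17] for graph-isomorphism search.

*Branching and space.* Drucker, Nederlof, and Santhanam [10] give conditional limits on branching algorithms, which they model by witness length and success probability. These measures resemble choice depth and do not give lower bounds on the time of a search that prunes. Lower bounds for low-space reachability are known for pebble automata [11], and related questions for general algorithms are tied to open conjectures [19]. Our bounds concern depth-first search with a table, under every policy.

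## 3 Background

We use the definitions of [9]. A task has $n$ objects and $N$ reachable planning states. A policy $\Pi$ has modes $M$, registers $\mathsf R$, Boolean and numerical features $\Psi$, and finitely many rules. Transition rules and do rules apply an action. Load rules and choose rules put a member of a concept into a register, and load rules may also store a pair from a role. An *augmented state* consists of a planning state, a mode, and the register contents. At most
$$\mu=|M|\,(n^2+1)^{|\mathsf R|}$$
augmented states share a planning state.

In the search space $G_{\Pi,P}$, an augmented state has a *rule vertex* for each applicable choose rule and for each other rule that admits a transition. The *solved* vertices form the least set that contains:

- every goal state;
- every state that has at least one rule vertex, all of them solved;
- every vertex of a choose rule with some solved successor;
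- every other rule vertex whose successors are all solved.

The goal is reachable from the planning state of any solved vertex. The policy solves a task if the root is solved, and it solves a class if it solves all solvable tasks in it.

All policies in this paper are *structurally terminating*. We use two consequences. The first is that $G_{\Pi,P}$ is acyclic [9]. The second is that a trajectory contains fewer than $C=|M|\,2^{|\Psi|}$ consecutive load and choose steps. Otherwise, these steps would close a cycle in the abstraction of the termination test, which has $C$ vertices. The test removes only edges that increase, decrease, or necessarily flip a feature, so this cycle would survive.

We consider two kinds of features. Let $\mathcal C^\nu$ be the logic with $\nu$ variables, counting quantifiers, and infinite conjunctions and disjunctions [18]. A *counting policy* is one for which, for some $\nu$, formulas of $\mathcal C^\nu$ define every concept, role, Boolean feature, and statement "this numerical feature has value $x$". The register contents are parameters of these formulas. We take $\nu\ge 2|\mathsf R|+2$.

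Every policy in the language of [9] is a counting policy. Queries and the basic description-logic constructors are first-order. Transitive closures and distances are defined by formulas that reuse variables, and cardinalities by counting quantifiers. The value of an arithmetic expression is a function of the values of its operands.

In a *circuit policy*, concepts, roles, and features are computed by circuits of size $n^{O(1)}$ from the state, the static atoms, the goal, and the registers. They may depend on object names. This covers all polynomial-time features.

Constants in asymptotic notation may depend on the policy and on $\varepsilon$.

## 4 Scouts with Tables

A *tie-breaking* selects a rule vertex for each non-goal augmented state that has one. If the rule is not a choose rule, it also selects one successor. This gives an acyclic graph $H$ on the augmented states, with an edge to the selected successor, or to all successors of the selected choose rule.

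A *scout with table size $S$* runs a recursive depth-first search on $H$ and stops at the first goal state. A *call* on a vertex considers its successors in some order and makes a call on each one that is not currently in the table. When a call returns, its vertex may be inserted into the table. The table starts empty, entries may be deleted at any time, and it never holds more than $S$ entries. The decisions to insert and delete are unrestricted and need not be efficiently computable.

The scout IP of [9] has $S=0$. Its variants IP+Ch and IP+All have unbounded tables. The first inserts every *choice point*, that is, every vertex at which a choose rule is selected, and the second inserts every vertex.

**Definition 1.** Policy $\Pi$ *needs $T$ calls with table size $S$* on a task $P$ if the following holds for every tie-breaking and every way of managing the table.

- If $P$ is unsolvable, the scout makes at least $T$ calls, whatever the candidate orders.
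- If $P$ is solvable, it makes at least $T$ calls in expectation when each call orders its candidates independently and uniformly at random.

Some condition on the order is unavoidable for solvable tasks, since a perfect order never backtracks.

## 5 The Corridor Domain

The objects of Corridor are *places* and *tokens*. An agent walks along one-way edges between places. Each of the three action schemas requires $\mathit{at}(p)$ and replaces it with $\mathit{at}(p')$.

| Action | Further preconditions | Further effect |
|---|---|---|
| $\mathit{take}(p,p',a)$ | $\mathit{gives}(p,p',a)$ | $\mathit{has}(a)$ |
| $\mathit{drop}(p,p',a)$ | $\mathit{claims}(p,p',a)$, $\mathit{has}(a)$ | $\neg\mathit{has}(a)$ |
| $\mathit{show}(p,p',a,b)$ | $\mathit{asks}(p,p',a,b)$, $\mathit{has}(a)$, $\mathit{has}(b)$, $\mathit{fits}(a,b)$ | none |

### 5.1 Locks and Tasks

A *lock* of size $z$ consists of disjoint token sets $D_1,\dots,D_z$ and a symmetric relation $\mathit{fits}$ between tokens of different sets. All other pairs of tokens in a task fit. A *solution* selects one token from each set so that all pairs fit. The lock is *open* if it has a solution and *closed* otherwise.

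The *corridor* of a lock is a path of $\Theta(z^2)$ places. For $j=1,\dots,z$, it has an edge that gives any token of $D_j$, followed by one edge for each $i<j$ that asks for any pair in $D_i\times D_j$. It ends with $z$ edges, the $j$-th of which claims any token of $D_j$. The agent can cross the corridor exactly when the lock is open, and it leaves with the tokens that it had on entering.

A task has parameters $K\ge1$, $w\ge2$, and $u\ge1$, and its locks are disjoint and of equal size. The agent starts without tokens at the first of the *junctions* $J_0,\dots,J_K$, and the goal is to be at the exit.

*Stage* $j$ consists of $w$ parallel *branches* from $J_{j-1}$ to $J_j$. A branch first gives a token of its own, its *flag*, and then runs through the corridor of its own *stage lock*. If $j>u$, its last edge claims any flag of stage $j-u$. The state thus records the branches taken in the last $u$ stages.

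The corridor of a *final lock* leads from $J_K$ to the exit. A *bypass* with its own flag and lock leads from $J_0$ directly to the exit.

**Example 1 (A policy for Corridor).** Let $\rho$ count the places reachable from the current place. Let $\mathsf{Here}$ be the current place and $\mathsf{Offer}$ the set of tokens given on its outgoing edges, and let $G$ say that $\mathsf{Offer}$ is nonempty. The policy $\Pi_0$ has the rules
$$
\begin{aligned}
m_0&\parallel \emptyset\mapsto \mathrm{Load}(\mathsf{Here},\mathsf r)\parallel m_1\\
m_1&\parallel \{\neg G\}\mapsto\{\rho{\downarrow},G?\}\parallel m_0\\
m_1&\parallel \{G\}\mapsto \mathrm{Choose}(\mathsf{Offer},\mathsf r)\parallel m_2\\
m_2&\parallel \emptyset\mapsto(\mathit{take}(\top,\top,\mathsf C_{\mathsf r}),\{\rho{\downarrow},G?\})\parallel m_0 .
\end{aligned}
$$
The first rule erases the previous choice from the register. Every cycle of modes decreases $\rho$, and no rule increases it, so $\Pi_0$ is structurally terminating. ∎

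**Proposition 1.** *The policy $\Pi_0$ solves every solvable task of this form. On every such task, solvable or not, IP+Ch stores at most $N$ choice points and makes $O(n^2N)$ calls.*

*Proof.* The places form an acyclic graph, so every action decreases $\rho$. Where tokens are offered, the applicable actions correspond to the candidates. Elsewhere, a reachable state has at most one applicable action. By induction on $\rho$, a reachable state in mode $m_0$ is solved whenever the goal is reachable from it.

Each planning state has at most one choice point, and IP+Ch calls it at most once. Each of its at most $n$ candidates causes $O(n)$ calls before the next choice point. ∎

### 5.2 Routes and Traps

A *route* $y$ selects one branch in each stage. A path of $H$ *follows* $y$ if it stays on these branches and ends at its first vertex at $J_K$. The policy *keeps* $y$ if, for every tie-breaking, some path from the root follows $y$.

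A *trap* is a task with $w=2$ in which all stage locks are open and the final lock is closed. Every route of a trap can be walked, and every route fails at the end. A trap is solvable exactly when its bypass is open.

## 6 Bounded Tables

We first show that a policy which keeps many routes of a trap is slow. Without a table, it suffices to count paths. With a table, the registers matter. A policy may choose in advance the flags that it will hold at a distant junction. All paths to that junction can then meet in one state, which needs only one table entry. Commitments of this kind can be nested, and the parameter $r$ below limits how deeply.

The proof cuts the run at dyadic times, an idea borrowed from Valiant's depth reduction [22]. It ends with a leaf count like the one for decision trees of small rank [12].

**Lemma 2.** *Let $\Pi$ keep at least half of the routes of a trap $P$ with $K=ku$ stages.*

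*(a) On $P$, it needs $2^K/(4\mu n^C)$ calls with table size $0$.*

*(b) On $P$, it needs $2^\lambda/n^C$ calls with table size $S$, for all integers $\lambda,r\ge1$ such that*
$$
4k\mu^2\left(\frac{\lambda(S+K)}{2^u}\right)^{r}<1
\qquad\text{and}\qquad
(\lambda+1)^{2r-1}<k. \tag{1}
$$

*Proof.* Fix a tie-breaking. We first find a vertex $v_0$ from which no goal is reachable, such that at least a fraction $1/(4\mu)$ of all routes are followed by paths from $v_0$.

If $P$ is unsolvable, let $v_0$ be the root. Otherwise, take one path for each kept route, and consider the vertex that it reaches with its first action. There are at most $2\mu$ such vertices, so one of them serves as $v_0$. The path from the root to $v_0$ has fewer than $C$ choose steps, each with at most $n$ candidates. A random order therefore descends straight to $v_0$ with probability at least $n^{-C}$, and the table is then still empty.

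It remains to bound the number $T$ of calls in an arbitrary run from $v_0$ that starts with an empty table. If $S=0$, each path from $v_0$ is a separate call, so $T\ge2^K/(4\mu)$. This proves (a). For (b), fix a run and suppose that $T\le2^\lambda$.

*Step 1: Cuts through the run.* Number the calls $0,\dots,T-1$ in the order in which they return. Let $c$ be a call on $v$, and let $v'$ be a successor of $v$. The call $c'$ that *answers* $v'$ for $c$ is the subcall on $v'$ if there is one. Otherwise, it is the call that inserted the table entry that $c$ found. In both cases $c'<c$.

For $1\le x<T$, let $Z(x)$ contain the vertices that are on the stack or in the table just after call $x-1$ has returned and made its insertion, if any. Then
$$
c'<x\le c\quad\Longrightarrow\quad v\in Z(x)\ \text{ or }\ v'\in Z(x). \tag{2}
$$
Indeed, at that moment $c'$ has returned and $c$ has not. If $c$ has started, then $v$ is on the stack. If it has not, then $c'$ is not its subcall, so the entry for $v'$ is in the table.

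*Step 2: Signatures.* Consider a vertex at $J_j$ or inside stage $j+1$, where $j\ge u$. It holds one flag for each stage in the *window* $\{j-u+1,\dots,j\}$. Its *signature* consists of $j$ and these $u$ flags. A route *meets* a signature if it selects the branches of these flags. The stack is a path, so it contributes at most one signature for each $j$. Hence $Z(x)$ has at most $S+K$ signatures.

Write call numbers with $\lambda$ bits. A *cut* of $c$ is a number obtained by picking a 1-bit of $c$ and clearing all lower bits. Let $L(c)$ contain the signatures in $Z(x)$ for all cuts $x$ of $c$. Then $|L(c)|\le\lambda(S+K)$.

*Step 3: Calls along a route.* Fix an order on the vertices. For each route $y$ that is followed from $v_0$, let $\pi_y$ be the lexicographically least path from $v_0$ that follows it. Starting from the initial call and moving to the answering call at each edge, we assign decreasing call numbers to the vertices of $\pi_y$. For $1\le i\le k$, let $v_i$ be the first vertex of $\pi_y$ at $J_{iu}$, and let $c_i$ be its call.

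The prefix of $\pi_y$ up to $v_i$ is the least path that uses the first $iu$ branches of $y$ and first reaches $J_{iu}$ in $v_i$. Otherwise, replacing this prefix would give a smaller path that follows $y$. Thus $c_i$ is determined by these branches and $v_i$. The branches also determine the planning state of $v_i$. Consequently, the first $iu$ branches of a route leave at most $\mu$ possible values for $c_i$.

*Step 4: A route that meets few signatures.* Call a route *bad* if, for some $i$ and some possible value $c$ of $c_i$, it meets $r$ signatures in $L(c)$ whose windows are pairwise disjoint and lie after stage $iu$. Given its first $iu$ branches, a uniformly random route meets $r$ fixed signatures of this kind with probability $2^{-ur}$. By (1), the fraction of bad routes is at most
$$
k\mu\,\bigl(\lambda(S+K)\bigr)^r\,2^{-ur}<\frac1{4\mu}.
$$
Some route $y$ that is followed from $v_0$ is therefore not bad. Fix it.

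*Step 5: Counting its calls.* Form the binary trie of the numbers $c_1>\dots>c_k$, most significant bit first. Each branching node is the lowest common ancestor of exactly one consecutive pair $c_g,c_{g+1}$. We call $g$ its *gap*. Different branching nodes have different gaps.

Suppose that the leaf $c_i$ lies on the 1-side of a branching node with gap $g$. Then $g\ge i$. Let $x$ be the prefix of the node followed by $10\cdots0$. This number is a cut of $c_i$, and $c_{g+1}<x\le c_g$. Some edge of $\pi_y$ between $v_g$ and $v_{g+1}$ thus satisfies the premise of (2), and one of its endpoints lies in $Z(x)$. The signature of that endpoint belongs to $L(c_i)$ and is met by $y$. Its window lies within the stages $(g-1)u+1,\dots,(g+1)u$.

Now suppose that $c_i$ lies on the 1-side of $2r$ branching nodes, with gaps $i\le g_1<\dots<g_{2r}$. The gaps $g_2,g_4,\dots,g_{2r}$ exceed $i$ and differ by at least two. Their windows are therefore disjoint and lie after stage $iu$, which makes $y$ bad.

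Every leaf thus takes the 1-side at no more than $2r-1$ branching nodes. A leaf is determined by the set of depths at which it does so. Hence $k\le(\lambda+1)^{2r-1}$, which contradicts (1). ∎

## 7 Counting Features

We now give locks whose status no counting policy can read from outside. They are a version of the construction in [6].

In a *parity lock* of size $z\ge3$, the set $D_i$ has a token for each vector $\alpha\in\mathbb F_2^{\{1,\dots,z\}\setminus\{i\}}$ of even weight. Tokens $\alpha\in D_i$ and $\beta\in D_j$ fit if
$$\alpha(j)+\beta(i)=e_{ij}.$$
In the open version, all $e_{ij}$ are $0$, and the zero vectors are a solution. In the closed version, $e_{12}=e_{21}=1$ and all others are $0$. Adding the equations for all pairs $i<j$ then gives $0=1$. The two versions have the same objects. Tokens of locks of different sizes have different names, so no nominal denotes them.

For a task $P$ with parity locks and a route $y$, let $P_y$ be the same task with the locks on $y$ and the final lock open, and all other locks closed.

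**Lemma 3.** *Let $\Pi$ be a counting policy with $\nu$ variables. Let $P$ have parity locks of size $z\ge\nu+2$, with all stage locks open. If $\Pi$ solves $P_y$, then it keeps $y$ in $P$.*

*Proof.* Call a lock *changed* if it differs between $P$ and $P_y$. A *shift* of a changed lock on an index set $I$ is a family of even-weight vectors $(\gamma_i)_{i\in I}$ such that, for distinct $i,j\in I$,
$$\gamma_i(j)+\gamma_j(i)=1\iff\{i,j\}=\{1,2\}.$$
It maps $\alpha\in D_i$ to $\alpha+\gamma_i$. Two tokens fit in $P$ exactly when their images fit in $P_y$. A shift on at most $z-2$ indices extends to any further index $j$: the equations fix the coordinates of $\gamma_j$ in $I$, and one remaining coordinate makes the weight even.

Fix a set of $\mathit{at}$ and $\mathit{has}$ atoms that mentions no token of a changed lock. Say that a tuple of objects in $P$ *matches* a tuple in $P_y$ if it is mapped to it by one shift per changed lock and by the identity on all other objects. Matching tuples satisfy the same atoms and equalities, and their subtuples match.

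If $\bar a$ matches $\bar b$ and both have fewer than $\nu$ entries, there is a bijection $\phi$ of the objects such that $(\bar a,o)$ matches $(\bar b,\phi(o))$ for every $o$. To obtain it, restrict the shifts to the indices that occur in $\bar a$, and extend them separately to each remaining set $D_j$. This is a winning strategy in Hella's bijective game with $\nu$ pebbles [13]. Matching tuples therefore satisfy the same formulas of $\mathcal C^\nu$.

Say that augmented states of $P$ and $P_y$ *match* if they have the same $\mathit{at}$ and $\mathit{has}$ atoms, the same mode, and matching register contents. Consider matching reachable states on $y$ before $J_K$. The same ground actions apply in both. Neither these actions nor the states before and after them involve a token of a changed lock, since leaving $y$ begins by taking a flag. All features thus agree before and after each action, as does the membership of its arguments in concepts. For load and choose rules, the bijection $\phi$ pairs up the candidates, and we apply it twice for roles. The two states therefore have vertices for the same rules, and every successor on either side matches a successor on the other.

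Fix a tie-breaking in $P$. We build a path from the root on which every vertex matches a solved vertex of $G_{\Pi,P_y}$. The roots match. Suppose that the current vertex is on $y$ before $J_K$. Its partner has a rule vertex, and all its rule vertices are solved, so the tie-breaking selects a rule that is solved in $P_y$. For a choose rule, we move to a successor that matches a solved one. For any other rule, the selected successor matches a solved one.

The new vertex is still on $y$, since every other branch of $P_y$, including the bypass, is a dead end. As $H$ is finite and acyclic, the path reaches $J_K$. ∎

**Theorem 4.** *For every $0<\varepsilon<1/2$, there is a class $\mathcal Q$ of Corridor tasks with $N=n^{O(1)}$ that $\Pi_0$ solves in polynomial time with table size $N$, and for which the following holds. For every structurally terminating counting policy $\Pi$ that solves $\mathcal Q$, there is a $\delta>0$ such that*

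*(a) $\Pi$ needs $2^{\delta n}$ calls with table size $0$, on tasks with $N=O(n)$, and*

*(b) $\Pi$ needs $2^{n^\delta}$ calls with table size $N^{1-\varepsilon}$.*

*Each bound holds on infinitely many solvable and infinitely many unsolvable tasks of $\mathcal Q$.*

*Proof.* Let $A=\lceil4/\varepsilon\rceil$. Let $\mathcal Q$ contain all tasks with parity locks, $w=2$, and $N\le n^{A+2}$. Proposition 1 gives the upper bound.

Given $\Pi$, fix $z=\nu+2$. Then $n=\Theta(K)$ and $N=O(n2^u)$, whichever locks are open. Let $P$ be a trap, with the bypass open or closed. For both parameter choices below, $P$ and all $P_y$ belong to $\mathcal Q$ once $k$ is large. By Lemma 3, $\Pi$ then keeps every route of $P$.

For (a), take $u=1$ and $K=k$, and apply Lemma 2(a).

For (b), take $u=\lceil A\log_2k\rceil$ and $K=ku$. For large $k$, we have $N\le k^{A+2}$, so both $S\le N^{1-\varepsilon}$ and $K$ are at most $k^{A-2}$. Also, $\mu\le k^E$ for an integer $E$ that depends only on $\Pi$. Set $r=2E+2$ and $\lambda=\lfloor k^{1/(2r)}\rfloor$.

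Then $\lambda(S+K)/2^u\le1/k$, so the first expression in (1) is at most $4/k$. The second condition of (1) also holds for large $k$. Lemma 2(b) gives $2^\lambda/n^C$ calls. Since $n=O(k\log k)$, this is eventually at least $2^{n^{1/(3r)}}$. ∎

On the tasks in (a), blind breadth-first search expands linearly many states.

### 7.1 Choice Depth

The choice depth of a policy on a class is the largest number of choose steps with at least two candidates on any of its trajectories. Every constant choice depth yields only classes in P [9], so complexity does not separate the constants. Lemma 3 does.

**Theorem 5.** *For every $d\ge1$, there is a class of solvable Corridor tasks with $N\le n^3$ that is solved with choice depth $d$ by a structurally terminating policy in the language of [9], but by no structurally terminating counting policy of smaller choice depth.*

*Proof.* Take all solvable tasks with parity locks, $K=d$, $u=1$, any $w$, and $N\le n^3$.

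Modify $\Pi_0$ so that it uses its choose rule only at $J_0,\dots,J_{d-1}$, the places with several successors. Wherever else tokens are offered, it loads an offered token that fits all held tokens. A query defines this concept, and $\rho$ still certifies termination.

In an open parity lock, such a token always exists. For $j<z$, the held tokens fix the coordinates below $j$, and coordinate $z$ can make the weight even. For $j=z$, they fix all coordinates. The entries of the held vectors of the lock sum to zero, and those outside coordinate $z$ cancel in pairs, so the required vector has even weight. The modified policy thus crosses every open lock without a choice, and it solves the class with choice depth $d$.

Now let a counting policy solve the class with choice depth at most $d-1$. Fix $z=\nu+2$, and let $P$ have all locks open. Then $n=O(w)$ and $N=O(nw)$, so $P$ and all $P_y$ belong to the class for large $w$. By Lemma 3, $H$ has at least $w^d$ maximal paths from the root. Each such path branches at most $d-1$ times, with at most $n$ options each time. Hence $w^d\le n^{d-1}$, which fails for large $w$. ∎

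## 8 Circuit Features

A circuit can decide whether a parity lock is open, so we need harder locks. Consider a NAND circuit with $h$ inputs and $z$ nodes in topological order, inputs first and output last. Its *circuit lock* has one token set per node.

An input has two tokens, with values $0$ and $1$. A gate has one token for each pair of argument values, and the value of this token is their NAND. The output gate has only the three tokens of value $1$. Two tokens fit unless one belongs to a gate, the other belongs to an argument of that gate, and they disagree on the value of the argument.

Solutions correspond one-to-one to satisfying assignments. For fixed $h$ and $z$, only $\mathit{fits}$ depends on the circuit. In the corridor, an assignment to the inputs determines all held tokens of the lock except possibly the newest. A task with $w=2$ therefore has
$$
n=\Theta(Kz^2)\qquad\text{and}\qquad N\le n\,2^{u+h+3}. \tag{3}
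$$

Let $\mathcal U_1$ and $\mathcal U_0$ be the sets of such circuits with exactly one and with no satisfying assignment. The next proof combines a hybrid argument with the minimax construction of hard distributions [14, 16].

**Lemma 6.** *Let a circuit policy $\Pi$ solve all solvable tasks with circuit locks, $w=2$, and given $h,z,K,u$. Then at least one of the following holds.*

*(i) There are a solvable and an unsolvable trap with these parameters, in each of which $\Pi$ keeps at least half of the routes.*

*(ii) A circuit of size $n^{O(1)}$ accepts all of $\mathcal U_1$ and rejects all of $\mathcal U_0$. The exponent depends only on $\Pi$.*

*Proof.* We may assume that both sets are nonempty. Suppose that the locks on a route $y$ lie in $\mathcal U_1$. Then exactly one sequence of planning states leads along $y$ from the initial state to $J_K$.

Define a *test* on the at most $n\mu$ augmented states over this sequence. Declare those at $J_K$ solved, declare all successors outside the sequence unsolved, and evaluate the least fixed point. The test passes if the root is solved. It has three properties.

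1. If it passes, then $\Pi$ keeps $y$. Under any tie-breaking, we can move along solved vertices until we reach $J_K$.
2. It passes if the final lock is in $\mathcal U_1$, and the bypass lock and all stage locks off $y$ are in $\mathcal U_0$. Such a task has exactly one plan, and every reachable solved vertex of $G_{\Pi,P}$ lies over this plan. By induction on the fixed point, a vertex over the sequence that is solved in $G_{\Pi,P}$ is solved in the test.
3. Fix $y$, its locks and their solutions, and all other locks but one. As a function of the remaining lock, the test has a circuit of size $s=n^{O(1)}$, and so does its negation. It evaluates the features on polynomially many states and then computes a fixed point of polynomial size.

Let $\mathcal F$ be the set of circuits of size at most $s$ whose input is a lock, and let $\theta=1/(2K+4)$.

Suppose first that there are distributions $\mathcal D_1$ on $\mathcal U_1$ and $\mathcal D_0$ on $\mathcal U_0$ such that
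$$\Pr_{\mathcal D_1}[F=1]-\Pr_{\mathcal D_0}[F=1]\le\theta\qquad\text{for all }F\in\mathcal F .$$
Draw $y$ uniformly. Draw the locks on $y$ and the final lock from $\mathcal D_1$, and the others from $\mathcal D_0$, all independently. By property 2, the test always passes.

Now change the distributions one lock at a time. Switch the $K$ stage locks off $y$ to $\mathcal D_1$, and the final lock to $\mathcal D_0$. For a solvable trap, also switch the bypass lock to $\mathcal D_1$. By property 3, each of these at most $K+2$ changes lowers the passing probability by at most $\theta$. At the end, the test passes with probability at least $1/2$, and the task is a trap that is independent of $y$. Some trap therefore passes for at least half of the routes, and property 1 gives (i).

Suppose now that no such distributions exist. Consider the zero-sum game in which one player picks $F\in\mathcal F$, the other picks $(\varphi_1,\varphi_0)\in\mathcal U_1\times\mathcal U_0$, and the first receives $F(\varphi_1)-F(\varphi_0)$. The expected payoff depends only on the two marginals of the second player, so the value of the game exceeds $\theta$. By the minimax theorem, there is a distribution on $\mathcal F$ under which every member of $\mathcal U_1$ has an acceptance probability more than $\theta$ above that of every member of $\mathcal U_0$.

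There are at most $z^{2z}$ locks. By Hoeffding's inequality, some sample of $O(z^2/\theta^2)$ circuits estimates all their acceptance probabilities within $\theta/3$. Comparing the sample average with a threshold gives (ii). ∎

Let $\mathcal Q_f$ contain all tasks with circuit locks, $w=2$, and $N\le f(n)$. By Proposition 1, $\Pi_0$ solves $\mathcal Q_f$ in time $f(n)\,n^{O(1)}$ with table size $N$. The *nonuniform exponential time hypothesis*, the circuit version of the hypothesis in [15], states that for some $\gamma_0>0$ and infinitely many $h$, 3-SAT with $h$ variables needs circuits of size $2^{\gamma_0h}$.

**Theorem 7.** *Let $0<\varepsilon<1/2$, and assume one of the following:*

*(a) NP $\not\subseteq$ P/poly, and $f(n)=2^{n^\varepsilon}$; or*

*(b) the nonuniform exponential time hypothesis holds, and $f(n)=n^{\omega(1)}$.*

*Then every structurally terminating circuit policy that solves $\mathcal Q_f$ needs $2^{n^{1-\varepsilon}}$ calls with table size $N^{1-\varepsilon}$, on infinitely many solvable and infinitely many unsolvable tasks of $\mathcal Q_f$.*

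*Proof.* Valiant and Vazirani [23] give a randomized polynomial-time map from 3-CNF formulas with $h$ variables to circuits with $h$ inputs and $z=z(h)$ nodes, for a polynomial $z(h)\ge h$. It always maps an unsatisfiable formula into $\mathcal U_0$, and it maps a satisfiable one into $\mathcal U_1$ with probability $\Omega(1/h)$. There are $2^{O(h^3)}$ formulas, so some $O(h^4)$ fixed random strings suffice for all of them. Alternative (ii) of Lemma 6 thus gives circuits of size $(nh)^{O(1)}$ for 3-SAT with $h$ variables.

Let $A=\lceil4/\varepsilon\rceil$, $u=Ah$, and $K=ku$. In case (a), set $k=z^A$. In case (b), set $k=2^{\lfloor\gamma h\rfloor}$ for a small constant $\gamma>0$ that depends on the policy. Since $n=k\,h^{O(1)}$ and $\mu=n^{O(1)}$, both cases give $n\le2^h$ and $8k^2\mu^2<2^h$ for large $h$. By (3),
$$N\le2^{(A+3)h}.$$

For large $h$, all tasks with these parameters belong to $\mathcal Q_f$. In case (a), this holds because $n^\varepsilon\ge z^4\ge(A+3)h$. In case (b), it holds because $2^{(A+3)h}=n^{O(1)}$.

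If alternative (ii) held for all large $h$, then 3-SAT would have polynomial-size circuits in case (a). In case (b), it would have circuits smaller than $2^{\gamma_0h}$, provided that $\gamma$ is small enough. Hence alternative (i) holds for infinitely many $h$.

Apply Lemma 2(b) to these traps with $r=1$ and $\lambda=k-2$. Both $S\le N^{1-\varepsilon}$ and $K$ are at most $2^{(A-1)h}$. The first expression in (1) is thus at most $8k^2\mu^2\,2^{-h}<1$, and $\lambda+1<k$. The policy needs $2^{k-2}/n^C$ calls.

In case (a), $n=O(z^{A+3})$, so $n^{1-\varepsilon}=O(k/z)$. In case (b), $n=k\,(\log k)^{O(1)}$. In both cases, the bound exceeds $2^{n^{1-\varepsilon}}$ for large $h$. ∎

A trap has at least $2^u$ states, so in case (a) the excluded tables include all tables of polynomial size.

The theorem fails if NP $\subseteq$ P/poly, and it also fails if $f$ is a polynomial. Plans in these tasks have fewer than $n$ actions, so in the first case the goal distance has polynomial-size circuits. In the second case, breadth-first search computes it in polynomial time. If dead ends receive the value $n$, the single rule that decreases this distance solves the class without search. Under the nonuniform exponential time hypothesis, the boundary for these classes therefore lies exactly between polynomial and superpolynomial state spaces.

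## 9 Conclusions

We asked whether a better policy can do the work of a closed list, and found classes on which none can. For the features of [9], this holds unconditionally on tasks with polynomially many states. For polynomial-size circuit features, it holds on tasks with $2^{n^\varepsilon}$ states exactly when NP $\not\subseteq$ P/poly. In both settings, a table with $N^{1-\varepsilon}$ entries leaves the time exponential, while $N$ entries make it linear in $N$ up to a polynomial factor in $n$.

The results concern constructed tasks and do not predict behavior on the benchmarks. On solvable tasks, they bound the expected time under a random order, and a good order or restarts may do better. They also concern tables of exact augmented states. Corridor tasks are easy for a procedure that tests each lock once, or that learns which parts of a state caused a failure. Since no policy can supply this ability on our classes, it has to come from the scout. It remains open how far such scouts can go while keeping the polynomial space bound.
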